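# A short proof that shift-couplings decide privacy for DiPA

Claude

*Autonomous unpublished manuscript*

## Summary

The main theorem of Nittoor's report [7, Theorems 5 and 7] says that three properties of a DiPA are equivalent: it is differentially private, it has a shift-coupling proof of finite cost, and an associated graph has no path from **1** to **−1**. Privacy is then decidable in linear time, as first shown by Chadha, Sistla and Viswanathan [2]. We give a short, self-contained proof in the model of [2], with one register, Laplace noise of positive rates, arbitrary real inputs and pure differential privacy. The graph and one output constraint in [7] need correcting for the theorem to hold. We prove the corrected statement and justify both changes in Section 4.1.

All the probability is in one argument, which does not look at the cycles of the automaton. It shows that the privacy loss of a path *equals* its optimal shift-coupling cost. This also answers the open problem in the summary of [7]: every pure privacy bound for a DiPA has a shift-coupling proof. What remains is to decide when the cost is bounded, which is an elementary question about monotone functions.

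## Contents

1. Privacy along a path
2. Shift-couplings and their cost
3. Finite cost and linear-time decidability
4. A comparison with earlier statements and proofs

## 1 Privacy along a path

We first recall the model of [2].

**Definition 1.1.** A **DiPA** $\mathcal A$ has finitely many states, each an input or a non-input state, and a real register `x`. At each step it draws two independent samples, `insample` and `insample'`. Each is the sum of the next input (zero at a non-input state), a fixed offset, and Laplace noise. Noise of rate $\lambda>0$ has density $\frac\lambda2e^{-\lambda|y|}$. The state determines the offset and rate of each sample.

A transition has guard `true`, $<$ or $\ge$. The last two compare `insample` with `x`, and we call such transitions **guarded**. A transition outputs a symbol or one of the two samples, and it may **assign** `insample` to `x`. We require the following.

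- A state has at most one transition per guard, and a `true` transition is the only transition out of its state (*determinism*).
- The initial state has a `true` transition that assigns.
- Guarded transitions leave input states.
- Two transitions out of one state have different outputs, at least one of them a symbol.

We discard unreachable states. A **walk** is a sequence of consecutive transitions, a **cycle** is a nonempty closed walk, and a **path** is a walk from the initial state.

Fix a path $\rho=t_1\cdots t_m$. For $i>1$, let $at(i)$ be the position of the last assignment before $i$. Let $I$ contain an index $i$ for the `insample` of each $t_i$, and a further index $i'$ whenever $t_i$ outputs `insample'`. Let $O\subseteq I$ index the samples that are output.

An **input** for $\rho$ is a vector $a\in\mathbb R^I$ with $a_i=0$ at non-input positions and $a_{i'}=a_i$. A **difference** is an input $\Delta\in[-1,1]^I$. On input $a$, the samples form the vector
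$$Z=a+\mu+\eta,$$
where $\mu$ lists the offsets and the $\eta_k$ are independent Laplace variables with rates $\varepsilon_k$. Its density is
$$f_a(z)=Ce^{-\|z-a-\mu\|},\qquad\text{where }\ \|v\|=\sum_{k\in I}\varepsilon_k|v_k|$$
and $C$ does not depend on $a$. The automaton follows $\rho$ exactly when $Z$ lies in
$$K=\{z: z_i<z_{at(i)}\text{ if $t_i$ has guard}<,\quad z_i\ge z_{at(i)}\text{ if $t_i$ has guard}\ge\}.$$

The set $K\cap(-1,1)^I$ has nonempty interior. To see this, choose the coordinates in order inside $(-1,1)$, putting each guarded $z_i$ strictly on the required side of $z_{at(i)}$.

**Definition 1.2.** For measurable $B\subseteq\mathbb R^O$, put $P_a(B)=\Pr[Z\in K,\ Z_O\in B]$. The path $\rho$ is **$\varepsilon$-private** if
$$P_a(B)\le e^\varepsilon P_{a+\Delta}(B)$$
for all inputs $a$, differences $\Delta$ and sets $B$. The automaton is **$\varepsilon$-differentially private** if all its paths are $\varepsilon$-private. It is **differentially private** if this holds for some finite $\varepsilon$.

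Outputs determine paths, so this is the usual privacy inequality written path by path, as in [2, 7].

## 2 Shift-couplings and their cost

### 2.1 Valid shifts

**Definition 2.1.** A shift $\gamma\in\mathbb R^I$ is **valid** for $\rho$ if
$$\gamma_i\le\gamma_{at(i)}\ \text{ when $t_i$ has guard}<,\qquad \gamma_i\ge\gamma_{at(i)}\ \text{ when $t_i$ has guard}\ge,\qquad \gamma_O=0 .$$

These are exactly the shifts that preserve the path and its outputs. The inequalities clearly give $K+\gamma\subseteq K$. Conversely, if $K+\gamma\subseteq K$, take $z\in K$ and let $n\to\infty$ in $z/n+\gamma\in K$.

**Definition 2.2.** A **shift-coupling proof** $\Gamma$ chooses a valid shift $\Gamma(\rho,\Delta)\in[-1,1]^I$ for each path and difference. Its **cost** is $\sup_{\rho,\Delta}\|\Gamma(\rho,\Delta)-\Delta\|$. We write
$$c(\rho,\Delta)=\min_{\gamma\text{ valid}}\|\gamma-\Delta\|.$$

The valid shifts form a closed cone containing $0$, so the minimum exists. Clipping the coordinates to $[-1,1]$ preserves validity and does not increase the distance to $\Delta$. The cheapest proof therefore has cost $\sup_{\rho,\Delta}c(\rho,\Delta)$.

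### 2.2 Is the cheapest shift-coupling tight?

It is. If $\Delta$ is at distance $c$ from the cone, then following $\rho$ on input $n\Delta$ with small real outputs takes noise of norm about $nc$. Privacy allows the probability of this event to fall by a factor of at most $e^{n\varepsilon}$.

**Theorem 1.** *A path $\rho$ is $\varepsilon$-private if and only if $c(\rho,\Delta)\le\varepsilon$ for every difference $\Delta$. Hence a DiPA is $\varepsilon$-differentially private if and only if it has a shift-coupling proof of cost at most $\varepsilon$.*

*Proof.* ($\Longleftarrow$) Let $\gamma$ be valid with $\|\gamma-\Delta\|\le\varepsilon$. The triangle inequality gives $f_a(z)\le e^\varepsilon f_{a+\Delta}(z+\gamma)$. Translation by $\gamma$ maps $\{z\in K:z_O\in B\}$ into itself. Integrating over this set gives $P_a(B)\le e^\varepsilon P_{a+\Delta}(B)$.

($\Longrightarrow$) Fix $\Delta$, write $c=c(\rho,\Delta)$, and take $B=(-1,1)^O$. Then $P_0(B)>0$, since $K\cap(-1,1)^I$ has nonempty interior. Applying privacy along the inputs $0,\Delta,\dots,n\Delta$ gives
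$$P_0(B)\le e^{n\varepsilon}P_{n\Delta}(B).\tag{1}$$

Suppose that $Z=n\Delta+\mu+\eta$ satisfies $Z\in K$ and $Z_O\in B$. Apply to each coordinate the function
$$s(y)=\operatorname{sgn}(y)\max(|y|-1,0).$$
It is nondecreasing and vanishes on $(-1,1)$, so $s(Z)/n$ is valid. It moves each coordinate by at most $1$, so
$$nc\le\|s(Z)-n\Delta\|\le\|\eta\|+b,\qquad\text{where } b=\|\mu\|+\sum_{k\in I}\varepsilon_k.$$
Thus $P_{n\Delta}(B)\le\Pr[\|\eta\|\ge nc-b]$.

The variables $\varepsilon_k|\eta_k|$ are independent exponentials of mean $1$, so $\mathbb E\,e^{\theta\|\eta\|}=(1-\theta)^{-|I|}$ for $0<\theta<1$. By (1) and Markov's inequality,
$$0<P_0(B)\le(1-\theta)^{-|I|}\,e^{\theta b}\,e^{n(\varepsilon-\theta c)}\qquad\text{for all }n\ge1.$$
Letting $n\to\infty$ forces $\varepsilon\ge\theta c$. Now let $\theta\to1$. □

Multiplying all rates by $\lambda$ multiplies all costs by $\lambda$. So privacy at one noise scale is equivalent to the parametric property studied in [2], namely $d\lambda$-privacy at every scale $\lambda$ for some constant $d$.

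## 3 Finite cost and linear-time decidability

### 3.1 Identifying chains

On the positions of a path, draw an arrow $i\to at(i)$ when $t_i$ has guard $<$, and an arrow $at(i)\to i$ when it has guard $\ge$. Write $i\preceq j$ if zero or more arrows lead from $i$ to $j$. A shift is valid exactly when it is nondecreasing for $\preceq$ and vanishes on $O$. This order can be read directly from the transitions.

**Definition 3.1.** Let $g\in\{<,\ge\}$. A transition

- **opens** $g$ if it assigns or has the guard opposite to $g$;
- **passes** $g$ if it does not assign or has guard $g$;
- **closes** $g$ if it has guard $g$.

A **$g$-chain** is a walk of length at least two whose first transition opens $g$, whose interior transitions pass $g$, and whose last transition closes $g$.

**Lemma 2.** *Let $i<j$. Then $i\preceq j$ if and only if $t_i\cdots t_j$ is a $\ge$-chain, and $j\preceq i$ if and only if it is a $<$-chain.*

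*Proof.* By symmetry it suffices to prove the first claim, which we do by induction on $j$. Each position is joined to at most one earlier position, so the largest position on a simple route of arrows is one of its ends. Hence $i\preceq j$ exactly when $t_j$ has guard $\ge$ and $i\preceq k$, where $k=at(j)$. Both sides of the claim require this guard, so assume it.

- If $k=i$, both sides hold.
- If $k<i$, then none of $t_i,\dots,t_{j-1}$ assigns, and $at(i)=k$. Both sides say that $t_i$ has guard $<$.
- If $k>i$, then by induction $i\preceq k$ says that $t_i\cdots t_k$ is a $\ge$-chain. Since $t_k$ is the last assignment before $t_j$, this holds exactly when $t_i\cdots t_j$ is a $\ge$-chain. □

### 3.2 The shift graph

Call a transition **cyclic** if it lies on a cycle. Put $r(t)=1$ if $t$ is cyclic and $r(t)=0$ otherwise. Call $t$ **pinned** if it is cyclic or outputs `insample`. We will prescribe the shifts at pinned transitions, because outputs must not move and repeatable transitions should cost nothing.

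**Definition 3.2.** The **shift graph** of $\mathcal A$ has vertices $\mathbf 1$, $-\mathbf 1$ and all triples $(q,g,h)$, where $q$ is a state, $g\in\{<,\ge\}$ and $h\in\{0,1\}$. For all $g$ and $h$, a transition $t$ from $p$ to $q$ contributes the edges
$$\begin{aligned}
\mathbf 1&\to(q,g,r(t)) &&\text{if $t$ is pinned and opens $g$},\\
(p,g,h)&\to(q,g,h) &&\text{if $t$ passes $g$},\\
(p,g,h)&\to-\mathbf 1 &&\text{if $t$ is pinned, closes $g$, and $h+r(t)\ge1$},\\
\mathbf 1&\to-\mathbf 1 &&\text{if $t$ is cyclic, reads an input and outputs a sample}.
\end{aligned}$$

The bit $h$ records whether the opening transition was cyclic. By construction, there is a path from $\mathbf 1$ to $-\mathbf 1$ exactly when at least one of the following holds.

- **(A)** Some cyclic transition reads an input and outputs a sample.
- **(B)** Some chain has both end transitions pinned, and at least one of them cyclic.

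### 3.3 Deciding privacy

**Theorem 3.** *For a DiPA $\mathcal A$, the following are equivalent.*

1. *$\mathcal A$ is differentially private.*
2. *$\mathcal A$ has a shift-coupling proof of finite cost.*
3. *The shift graph of $\mathcal A$ has no path from $\mathbf 1$ to $-\mathbf 1$.*

*These conditions can be decided in time linear in the size of $\mathcal A$.*

*Proof.* Theorem 1 gives $1\iff2$.

($3\Longrightarrow2$) Fix $\rho$ and $\Delta$. At each pinned position put $\beta_i=r(t_i)\Delta_i$. Define
$$\gamma_j=\max\bigl(\{-1\}\cup\{\beta_i: i\text{ pinned},\ i\preceq j\}\bigr),\qquad\gamma_{j'}=0.$$
This shift lies in $[-1,1]^I$ and is nondecreasing for $\preceq$.

Since (B) fails, Lemma 2 shows that two distinct comparable pinned positions are both non-cyclic, so both have $\beta=0$. Hence $\gamma_j=\beta_j$ at every pinned position.

Since (A) fails, $\Delta_j=0$ whenever $t_j$ is cyclic and outputs a sample. It follows that $\gamma_O=0$, so $\gamma$ is valid. It also follows that $\gamma$ agrees with $\Delta$ on every coordinate belonging to a cyclic transition.

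A non-cyclic transition occurs at most once in $\rho$. Writing $\varepsilon_t,\varepsilon'_t$ for the two rates at $t$, we get
$$\|\gamma-\Delta\|\le\sum_{t\text{ non-cyclic}}(2\varepsilon_t+\varepsilon'_t).$$
This bound does not depend on $\rho$ or $\Delta$.

($2\Longrightarrow3$) Suppose that (A) or (B) holds. For each $n$ we find $\rho$ and $\Delta$ such that every valid shift has total error $\sum_k|\gamma_k-\Delta_k|\ge n$. The finitely many rates are positive, so this rules out finite cost. We set $\Delta_i=0$ at all positions not mentioned. Guarded transitions read inputs, so we are free to choose $\Delta$ at them.

*Case 1: (A) holds.* Take a path that uses the transition $n$ times, with $\Delta_i=1$ each time. Each of these $n$ output coordinates has shift $0$, and so has error $1$.

*Case 2: some cycle contains an assignment and a guarded transition, possibly the same one.* Take a path to the cycle, followed by $n$ blocks of two laps each. In each block choose one guarded position $i$ in the second lap. Then $at(i)$ lies in the same block. Put $\Delta_i=1$ if the guard is $<$, and $\Delta_i=-1$ if it is $\ge$. Since $\Delta_{at(i)}=0$, validity forces an error of
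$$|\gamma_i-\Delta_i|+|\gamma_{at(i)}|\ge1$$
in every block.

*Case 3: (B) holds and Case 2 does not apply.* Write the chain as $t\,w\,u$, with end transitions $t$ and $u$. By symmetry, assume that it is a $\ge$-chain. Let $C_t$ be a cycle beginning with $t$, or the empty walk if $t$ is not cyclic. Define $C_u$ in the same way.

Neither $C_t$ nor $C_u$ contains an assignment. For $C_u$, this is because $u$ is guarded. A nonempty $C_t$ also contains a guarded transition: otherwise determinism would confine every walk beginning with $t$ to $C_t$, and the chain could not reach $u$. In particular, a cyclic $t$ does not assign, so it has guard $<$.

Let $\pi$ be a path to the source of $t$, and take
$$\rho=\pi\;C_t^{\,n}\,t\;w\;C_u^{\,n}\,u.$$
For $1\le k\le n$, let $i_k$ be the first position of the $k$th copy of $C_t$, or the position of $t$ if $C_t$ is empty. Define $j_k$ likewise for $u$. Transitions that do not assign pass $\ge$, so the walk from $i_k$ to $j_k$ is still a $\ge$-chain. By Lemma 2, every valid shift has $\gamma_{i_k}\le\gamma_{j_k}$.

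Put $\Delta_{i_k}=r(t)$ and $\Delta_{j_k}=-r(u)$. If both ends are cyclic, the $n$ pairs $(i_k,j_k)$ are disjoint, and each has error at least $2$. If only one end is cyclic, the other outputs `insample` and has shift $0$. Each of the $n$ chosen copies of the cyclic end then has error at least $1$.

(*Running time*) A transition is cyclic exactly when its endpoints lie in one strongly connected component. Reachable states and components can be found in linear time [8]. The shift graph has four vertices per state, two further vertices, and a bounded number of edges per transition. One search from $\mathbf 1$ decides condition 3. □

## 4 A comparison with earlier statements and proofs

### 4.1 Two corrections to the statement

**The graph.** In [7, Definition 4.1] the vertex $-\mathbf 1$ has no incoming edge, so the criterion as printed accepts every DiPA. The natural repair uses the constraints of [7, Section 3.4]: add an edge from $\mathbf 1$ to each segment with a $<$-cycle, and an edge to $-\mathbf 1$ from each segment with a $\ge$-cycle. This still fails, because it combines constraints from different runs.

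For example, let the initial assignment be followed by a choice of two assignments, with guards $<$ and $\ge$. Let the first lead to a non-assigning $<$-loop and the second to a non-assigning $\ge$-loop. Each loop exits to a terminal state, and all outputs are symbols. The constraints on the three segment shifts read
$$1\le\gamma_{<}\le\gamma_{\rm init}\le\gamma_{\ge}\le-1,$$
so the repaired graph rejects the automaton.

Yet the automaton is private by Theorem 3. Only the two loops are pinned, no walk contains both, and neither loop both opens and closes the same guard. Definition 3.2 avoids the problem because each of its paths from $\mathbf 1$ to $-\mathbf 1$ describes a single walk of the automaton.

**The output constraint.** Proposition 2.4 of [7] requires $\gamma_i=0$ when $t_i$ outputs `insample'`. We require $\gamma_{i'}=0$, which constrains the sample actually released. If the compared sample were constrained instead, the private mechanism NumericSparse [2] would have no proof of finite cost. Its final comparison would force a threshold shift of at most $0$, and every earlier query with $\Delta_i=1$ would have error at least $1$.

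### 4.2 What is borrowed, and what is simpler?

Shift-coupling proofs, their constraints and costs, and the test by reachability from $\mathbf 1$ to $-\mathbf 1$ come from [7]. That report attributes the equivalence $1\iff2$ to Sky Li and does not prove it. Farzan, Li, Nikolov and Nittoor pursue the coupling approach in [5]. We have seen only the opening of that paper, so we make no detailed comparison with it and claim no priority over it.

The closest complete proof we know is that of Chadha, Sistla and Viswanathan [2]. They characterize privacy by excluding four patterns. Their disclosing cycles correspond to our Case 1, their leaking cycles to Case 2, and their leaking pairs and privacy violating paths to Case 3. With Bhusal, they treat several registers in [3], using a dependency graph for each run. Our arrows are the one-register form of that graph.

The proof in [2] is deferred to an appendix because of its length, and it must turn each forbidden pattern into a violation of privacy. Here Theorem 1 removes probability before any pattern is considered, and no path probability is evaluated. Necessity then reduces to inequalities between two shifts, and sufficiency to one formula for $\gamma$.

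The individual tools are standard. The easy half of Theorem 1 is the translation argument behind Laplace couplings [1] and randomness alignment [9]. Inequality (1) is group privacy [4], whose use for lower bounds is familiar from packing arguments [6]. The formula for $\gamma$ is the usual extension of a partially defined monotone function. Our contribution is to combine group privacy with the cone of valid shifts, and to derive the whole characterization from the resulting equality.
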